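# A Counting Proof of the Regret Bound for Tree-based Bid Searching in FTR Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen *et al.* bound the regret that their tree-based bid searching (TBS) algorithm incurs in rounds where its confidence intervals are valid. This paper gives a short proof of that bound under their smoothness and near-optimality assumptions, and lowers the constant from $24\sqrt2$ to $16\sqrt3$. The proof counts the rounds whose expected loss exceeds a given level, which takes one geometric series. It applies to every policy obeying three selection rules, reconstructed from the main text of Chen *et al.* and from the high confidence tree algorithm.**

***Index Terms*—Financial transmission rights, online learning, regret, near-optimality dimension.**

## I. Introduction

### A. Background

A buyer of a financial transmission right (FTR) must name a price before seeing either the clearing price or the congestion revenue. Chen *et al.* [1] learn this price over repeated auctions with TBS, which refines a binary partition of the bidding interval. Their main result [1, Theorem 2] concerns the rounds in which the confidence intervals are valid. It gives an explicit regret bound of order

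$$(\ln N)^{1/(d_c+2)}N^{(d_c+1)/(d_c+2)},$$

where $N$ is the number of auctions and $d_c$ is the near-optimality dimension.

### B. Related Work

The covering tree and the near-optimality dimension are taken from Bubeck *et al.* [2]. The closest predecessor of TBS is the high confidence tree (HCT) algorithm of Azar *et al.* [3]. Its analysis sums the confidence radii of all plays and splits the sum at a cut-off depth. The shallow part is bounded by counting near-optimal nodes. The deep part needs the Cauchy–Schwarz inequality and a second node count, based on the plays consumed by internal nodes. The cut-off is then optimized. Later analyses [4], [5] weaken the assumptions but retain the cut-off. These three works need smoothness only around the optimum. The model of [1] assumes it within every cell, and the present proof makes use of this.

Several ideas below are borrowed. The optimism argument is that of [2], [3]. Bounding the plays of an arm through its gap, and multiplying by a number of near-optimal arms, comes from the analysis of the zooming algorithm [6]. Shekhar and Javidi [7] control the gap of a node through its parent, for Gaussian process bandits. Dann *et al.* [8] derive regret bounds from mistake counts that hold at all accuracy levels. Potfer and Perchet [9] work with level sets of the gap for a phased elimination algorithm. None of [6]–[9] treats TBS or HCT.

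### C. Scope and Contributions

Under Assumptions 1–3 and Rules 1–3 of Section III, this paper contributes the following.

1. Theorem 2 of [1] is proved by one direct count, with the same dependence on every parameter and a smaller constant. The sum of confidence radii, the separate treatment of deep nodes, the Cauchy–Schwarz step and the optimization of a cut-off all disappear. The proof invokes no external result.
2. The count bounds the $k$-th largest expected loss among the rounds with valid intervals, for every $k$. The regret bound is the sum of these bounds.

The pseudocode and proofs of [1] are in a separate supplement, which was not available to me. Rules 1–3 are therefore those of HCT, with the confidence radius and constants printed in [1]. The comparison of proofs above is with [3]–[5].

Section II gives the model, and Section III the assumptions and the algorithm. Section IV states the results, Section V works through an example, and Section VI concludes. All proofs are in the appendices. The main theorem needs only Appendices A, B and D.

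## II. Problem Modelling

In round $n=1,\dots,N$, a price-taker submits a bid $b\in\mathcal B=[0,1]$. If the FTR has unit revenue $y_n$ and clearing price $\pi_n$, the payoff is

$$(y_n-\pi_n)\,\mathbb 1\{b\ge\pi_n\}.$$

Obligations and options differ only in the definition of $y_n$. As in [1], payoffs are normalized to $[-1,1]$, the mean payoff of $b$ is written $\mu(b)$, and $b^*$ maximizes $\mu$. The *gap* of $b$ is $\mu(b^*)-\mu(b)$, a number in $[0,2]$. The regret is the sum of the gaps of the submitted bids.

## III. Online Learning Approach for FTR Bidding

Each node $v$ of an infinite binary tree has a cell $\mathcal R_v\subseteq\mathcal B$ and a fixed bid $b_v\in\mathcal R_v$, whose gap is denoted $\Delta_v$. The root has depth $0$ and cell $\mathcal B$. The cells of two siblings partition that of their parent.

Fix $L>0$ and $m\in(0,1)$. Put $r_d=Lm^d$, and write $r_v=r_d$ when $v$ has depth $d$. Let $\mathcal M\ge0$ be a dissimilarity on $\mathcal B$, with $\mathcal M(b,b)=0$.

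**Assumption 1.** *$\mathcal M(b,b')\le r_v$ whenever $b,b'\in\mathcal R_v$.*

**Assumption 2.** *$\mu(b)-\mu(b')\le\mathcal M(b,b')$ whenever $b,b'$ lie in a common cell.*

The exponent $d_c$ is the near-optimality dimension of [2, Definition 5]:

$$d_c=\max\Big\{0,\ \limsup_{\eta\to0}\frac{\ln\mathcal N(\eta)}{\ln(1/\eta)}\Big\}.\tag{1}$$

Here $\mathcal N(\eta)$ is the largest number of disjoint open $\mathcal M$-balls of radius $\eta$ inside the set of bids whose gap is at most a fixed multiple of $\eta$.

**Assumption 3.** *There are constants $C_h,L_1>0$ such that, for every $d\ge0$, the number of nodes $v$ of depth $d$ with $\Delta_v\le3r_d$ is at most*

$$C_h(L_1m^d)^{-d_c}=Kr_d^{-d_c},\qquad K:=C_h(L/L_1)^{d_c}.$$

This is the bound on near-optimal nodes that [1] assumes in terms of balls. In that form, each cell of depth $d$ contains a ball of radius $\beta'=L_1m^d$, and at most $C_h(\beta')^{-d_c}$ disjoint such balls fit among the $\beta$-optimal bids. Taking $\beta=4r_d$ gives Assumption 3, since $\Delta_v\le3r_d$ makes every bid in $\mathcal R_v$ $4r_d$-optimal.

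The parameters of [1] are

$$c=\frac3{\sqrt{1-m}},\qquad\varepsilon=\Big(\frac mL\Big)^{1/18},\qquad\ell_n=\ln\frac{\sqrt{4N-2n}}{\varepsilon}.$$

The confidence radii are defined only if $\ell_N\ge0$, which is assumed throughout. Set

$$\Lambda=\ln\frac{2\sqrt N}{\varepsilon},\qquad a=c^2\Lambda .$$

Then $\ell_n\le\Lambda$. Also $\Lambda=\ell_N+\frac12\ln2=\ln(2\sqrt N)+\frac1{18}\ln\frac Lm$ and $a\ge9\Lambda$, so

$$a\ge1,\qquad \ln(L/m)\le2a.\tag{2}$$

The algorithm keeps a finite subtree. It starts with the root and its two children, and grows by giving both children to a leaf. At the start of round $n$, let $T_v$ be the number of earlier plays of $v$ and $\bar p_v$ their average payoff.

**Rule 1 (index).** A non-root node has index $U_v=\bar p_v+r_v+w_v$, where the radius $w_v$ satisfies

$$c\sqrt{\ell_n/T_v}\le w_v\le\sqrt{a/T_v}.$$

If $T_v=0$, then $U_v=w_v=+\infty$.

**Rule 2 (descent).** Put $B_v=U_v$ at leaves. At other non-root nodes, put $B_v=\min\{U_v,\max_{v'}B_{v'}\}$, where $v'$ ranges over the children of $v$. Starting at the root, the algorithm repeatedly moves to a child with the largest $B$-value. It stops at a non-root node $v_n$ and plays it, that is, submits $b_{v_n}$.

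**Rule 3 (stopping).** The descent continues below a non-root node $u$ only if $w_u\le r_u$. It stops at $v$ only if $T_v\le a/r_v^2$.

The standard implementation takes $w_v=c\sqrt{\ell_n/T_v}$ and the threshold $\tau_v=c^2\ell_n/r_v^2$. It stops at the first non-root node that is a leaf or has $T_v<\tau_v$. After playing a leaf, it expands that leaf if $T_v\ge\tau_v$. Rule 3 holds because every threshold is at most $a/r_v^2$. The rules also permit arbitrary tie-breaking, and radii that were last refreshed in an earlier round.

## IV. Performance Assessment

Let $\mathcal H_n$ be the event that the confidence intervals are valid at the start of round $n$:

$$\mathcal H_n=\Big\{|\bar p_v-\mu(b_v)|\le c\sqrt{\ell_n/T_v}\ \text{ for all }v\text{ with }T_v\ge1\Big\}.$$

This is the event described in [1, Remark 2], whose displayed formula omits the absolute value. The regret splits as $R_N^{\mathcal H}+R_N^{\mathcal H^c}$, where

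$$R_N^{\mathcal H}=\sum_{n=1}^N\Delta_{v_n}\mathbb 1\{\mathcal H_n\}.$$

Assumptions 1–3 and Rules 1–3 are in force throughout this section. Two remarks prepare the main theorem.

*Remark 1:* The dimension (1) satisfies $m^{d_c}\ge1/2$.

*Proof.* See Appendix A.

The factor $m^{d_c}$ in the bound of [1] therefore need not be tracked. It can be inserted in the last line.

*Remark 2:* Suppose that $\mathcal H_n$ holds and that round $n$ plays the node $v$ with parent $u$. Then

$$\Delta_u\le3r_u,\qquad\Delta_v\le4r_u,\qquad T_v\Delta_v^2\le9a.\tag{3}$$

*Proof.* See Appendix B.

These three inequalities limit, respectively, how many poor nodes are played at each depth, how deep they lie, and how often each is played. They do not require valid intervals in any other round.

The next result shows that the remaining rounds are unlikely to occur. It is not used in the proof of the main theorem.

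*Theorem 1:* Suppose that the pairs $(y_n,\pi_n)$ are independent and identically distributed (i.i.d.), and that the payoff of each bid lies in an interval of length $s$. Then all of $\mathcal H_1,\dots,\mathcal H_N$ hold, and hence $R_N^{\mathcal H^c}=0$, except with probability at most

$$N^2\Big(\frac{\varepsilon^2}{2N}\Big)^{c^2/s^2}.\tag{4}$$

*Proof.* See Appendix C.

Let $L\ge m$. For $s=1$, (4) is at most $N^{-7}/512$, which implies the probability estimates in Remark 2 and Theorem 1 of [1]. For the full range $s=2$, it is at most $N^2(2N)^{-9/(4(1-m))}$. This tends to zero, but I do not claim the probability estimates of [1] in that case.

The main theorem covers the full payoff range and needs no independence.

*Theorem 2:* Put $q=1/(d_c+2)$ and $A=Ka/(1-m)$. On every sample path, the $k$-th largest gap among the rounds in which $\mathcal H_n$ holds is at most $4(6A/k)^q$. Consequently,

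$$R_N^{\mathcal H}\le8(6A)^qN^{1-q},\tag{5}$$

and

$$R_N^{\mathcal H}\le16\sqrt3\left(\frac{L^{d_c}c^2C_hL_1^{-d_c}m^{d_c}}{1-m}\right)^{\frac1{d_c+2}}\left(\ln\frac{2\sqrt N}{\varepsilon}\right)^{\frac1{d_c+2}}N^{\frac{d_c+1}{d_c+2}}.\tag{6}$$

*Proof.* See Appendix D.

Since $16\sqrt3<24\sqrt2$, inequality (6) implies the bound (22) of [1]. It includes the case $d_c=0$ with no additional logarithm. Being pathwise, it also holds in expectation. The proof of (5) does not use definition (1), so (5) is valid for any exponent $d_c\ge0$ that satisfies Assumption 3.

## V. Numerical Example

Let the rounds be i.i.d., with $\pi_n$ uniform on $[0,1]$. Let $y_n\in[0,1]$ be independent of $\pi_n$, with mean $\theta\in(0,1)$. Then $\mu(b)=\theta b-b^2/2$, and the gap of $b$ is $(b-\theta)^2/2$.

Take dyadic cells with midpoint bids, $\mathcal M(b,b')=|b-b'|$, $L=1$ and $m=1/2$. Assumptions 1 and 2 hold. At depth $d$, the number of midpoints with gap at most $3\cdot2^{-d}$ is at most $2\sqrt6\cdot2^{d/2}+1\le6\cdot2^{d/2}$. Assumption 3 thus holds with $d_c=1/2$ and $K=6$, so $A=216\Lambda$. By (4) and (5), the total regret is at most $141\,\Lambda^{2/5}N^{3/5}$ with probability at least $1-N^{-5/2}$. As the constant indicates, the guarantee is informative only for long horizons.

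## VI. Conclusion

When the mean payoff is smooth within every cell and the confidence intervals are valid, a node played under Rules 1–3 inherits near-optimality from its parent. Poor bids are therefore confined to a few shallow nodes, each played a limited number of times. Counting those plays yields the main regret bound of [1] with a smaller constant.

## Appendix A: Proof of Remark 1

Let $r_d<\eta\le r_{d-1}$. By Assumption 1, an open ball of radius $\eta$ contains the depth-$d$ cell of its centre. There are $2^d$ such cells, so $\mathcal N(\eta)\le2^d$. Hence

$$d_c\le\lim_{d\to\infty}\frac{d\ln2}{\ln(1/r_{d-1})}=\frac{\ln2}{\ln(1/m)}.\qquad\blacksquare$$

## Appendix B: Proof of Remark 2

The nodes of the current tree whose cells contain $b^*$ form a path from the root to a leaf. By $\mathcal H_n$, Rule 1 and Assumptions 1–2, each non-root node $z$ on this path has $U_z\ge\mu(b_z)+r_z\ge\mu(b^*)$. Induction upward from the leaf gives $B_z\ge\mu(b^*)$.

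The first step of the descent therefore reaches a $B$-value of at least $\mu(b^*)$. By Rule 2, $B$ does not decrease along the descent, and $U\ge B$. So every visited non-root node $z$ satisfies $\mu(b^*)\le U_z\le\mu(b_z)+r_z+2w_z$, that is,

$$\Delta_z\le r_z+2w_z.\tag{7}$$

If $u$ is not the root, Rule 3 gives $w_u\le r_u$, so $\Delta_u\le3r_u$ by (7). If $u$ is the root, then $\Delta_u\le r_u$ by Assumptions 1–2. Since $b_u,b_v\in\mathcal R_u$, the same assumptions give $\Delta_v\le\Delta_u+r_u\le4r_u$.

Finally, if $T_v\ge1$, Rules 1 and 3 bound both $w_v$ and $r_v$ by $\sqrt{a/T_v}$. Then (7) gives $T_v\Delta_v^2\le9a$. This is trivial when $T_v=0$. $\blacksquare$

## Appendix C: Proof of Theorem 1

Number the nodes in order of first play. Condition on the history up to the first selection of the $j$-th node. Its successive payoffs, extended by independent copies if necessary, are i.i.d., because each decision to play it precedes the outcome of that round.

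Hoeffding's inequality [10] states that the average of $t$ i.i.d. variables in an interval of length $s$ deviates from its mean by more than $\delta$ with probability at most $2e^{-2t\delta^2/s^2}$. For $\delta=c\sqrt{\ell_N/t}$, this bound equals $2(\varepsilon^2/(2N))^{c^2/s^2}$.

Since $\ell_n\ge\ell_N$, the failure of any $\mathcal H_n$ forces such a deviation for the first $t$ payoffs of the $j$-th node, for some $j,t\ge1$. Fewer than $N$ plays precede round $n$, so $j+t\le N$. There are fewer than $N^2/2$ such pairs, and a union bound gives (4). $\blacksquare$

## Appendix D: Proof of Theorem 2

Fix $x>0$. Call round $n$ *costly* if $\mathcal H_n$ holds and $\Delta_{v_n}>4x$. The claim is that the number $S(x)$ of costly rounds satisfies

$$S(x)\le6A\,x^{-(d_c+2)}.\tag{8}$$

Gaps are at most $2$ and at most $L$, so we may assume $x<1/2$ and $x<L$. Let $J\ge1$ be the integer with $r_J\le x<r_{J-1}$.

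Suppose a costly round plays a node $v$ of depth $d$. The inequalities (3) give three facts.

- We have $4x<\Delta_v\le4r_{d-1}$, so $d\le J$.
- By Assumption 3, the parent of $v$ belongs to a fixed set of at most $Kr_{d-1}^{-d_c}\le Kx^{-d_c}$ nodes. This leaves at most $2Kx^{-d_c}$ possibilities for $v$ at depth $d$.
- We have $T_v\le a/x^2$, and Rule 3 gives $T_v\le a/r_d^2$. Each play increases $T_v$ by one, so $v$ accounts for at most $1+a/\max(x,r_d)^2$ costly rounds.

Therefore

$$S(x)\le2Kx^{-d_c}\Big(J+\sum_{d=1}^J\frac a{\max(x,r_d)^2}\Big).$$

Read from $d=J$ downward, the sum is at most

$$\frac a{x^2}\,(1+1+m^2+m^4+\cdots)\le\frac{2a}{(1-m)x^2}.$$

For the remaining term, $Lm^{J-1}>x$, (2) and $x<1/2$ give

$$(1-m)J\le J\ln\frac1m<\ln\frac Lm+\ln\frac1x\le2a+\frac1x\le\frac a{x^2}.$$

The bracket is thus at most $3a/((1-m)x^2)$, which proves (8).

Let $g_k$ be the $k$-th largest gap among the rounds in which $\mathcal H_n$ holds. For every $0<x<g_k/4$ we have $S(x)\ge k$, so (8) gives $g_k\le4(6A/k)^q$. Since $q\le1/2$,

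$$R_N^{\mathcal H}=\sum_kg_k\le4(6A)^q\int_0^Nt^{-q}\,\mathrm dt\le8(6A)^qN^{1-q}.$$

This is (5). By Remark 1, $6A\le12Am^{d_c}$. Since $8\cdot12^q\le16\sqrt3$, inequality (6) follows. $\blacksquare$

## References

[1] G. Chen, Y. Guo, W. Tang, Q. Guo, H. Sun, and W. Huang, "An online learning-based optimal bidding approach for FTR market participants."

[2] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," *J. Mach. Learn. Res.*, vol. 12, pp. 1655–1695, 2011.

[3] M. G. Azar, A. Lazaric, and E. Brunskill, "Online stochastic optimization under correlated bandit feedback," in *Proc. Int. Conf. Machine Learning*, 2014, pp. 1557–1565.

[4] X. Shang, E. Kaufmann, and M. Valko, "General parallel optimization without a metric," in *Proc. Int. Conf. Algorithmic Learning Theory*, PMLR vol. 98, 2019, pp. 762–788.

[5] W. Li, C.-H. Wang, G. Cheng, and Q. Song, "Optimum-statistical collaboration towards general and efficient black-box optimization," arXiv:2106.09215.

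[6] R. Kleinberg, A. Slivkins, and E. Upfal, "Bandits and experts in metric spaces," arXiv:1312.1277.

[7] S. Shekhar and T. Javidi, "Gaussian process bandits with adaptive discretization," arXiv:1712.01447.

[8] C. Dann, T. Lattimore, and E. Brunskill, "Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning," in *Advances in Neural Information Processing Systems*, 2017.

[9] M. Potfer and V. Perchet, "Instance-dependent stochastic Lipschitz bandit," arXiv:2605.29748, 2026.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
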